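# Completing the Efficient Set on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rooted tree with positive edge costs and vertex profits, the extreme supported trade-offs between the cost and the profit of a rooted subtree can be found in polynomial time. We ask how hard it is to find the remaining efficient points when there are only $k$ of them. We show that every efficient point is obtained from an extreme supported subtree by cutting at most $31k^2+1$ edges. This gives an algorithm that finds all efficient points in $n^{O(k^2+1)}$ time without knowing $k$. For the traveling salesman problem with profits on a Kalmanson metric we obtain $n^{O(k^3+1)}$ time. In both settings, an efficient set $\mathcal E$ can also be found in $n^{O(|\mathcal E|)}$ time. Under the Exponential Time Hypothesis, this last exponent is optimal up to a constant factor, and the exponents in terms of $k$ cannot be made sublinear.

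**Keywords:** biobjective optimization; trees; unsupported efficient points; output-sensitive algorithms; Kalmanson conditions

## 1. INTRODUCTION

A rooted tree has a cost on each edge and a profit on each of its $n$ non-root vertices. We look for subtrees containing the root that are both cheap and profitable. A cost–profit pair is efficient if some subtree attains it and no subtree improves one coordinate without worsening the other.

Coene, Filippi, Spieksma, and Stevanato [5] study two versions of this problem. SubtreeESE asks for the set $\mathcal{SE}$ of extreme supported efficient points, and they solve it in $O(n^2)$ time. SubtreeE asks for the set $\mathcal E$ of all efficient points, and they show that it contains the knapsack problem for all capacities. In that case $\mathcal E$ can be exponentially larger than $\mathcal{SE}$.

This leaves open what happens when the two problems have almost the same answer. Suppose that the algorithm for SubtreeESE misses only
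$$k=|\mathcal E\setminus\mathcal{SE}|$$
points, which we call *extra*. Can we find them, and can we tell that no others exist? We show that both can be done in polynomial time for every fixed $k$.

A small answer does not in general make a biobjective problem easy. Bökler et al. [1] prove that it is NP-hard to decide whether a biobjective shortest path instance has more than two efficient points. The usual dynamic programs do not settle our question either. Those in [5, 10] are pseudopolynomial. Those that merge lists of efficient points may build lists much longer than the final one. This happens for a Pareto sum of two sets [7, 11], which is our problem on a line, and Nikoleit et al. [12] show that the Nemhauser–Ullmann algorithm for stars is not output-polynomial.

The supported side is well understood. The extreme supported subtrees form the chain known in scheduling as the Sidney decomposition [15], and Carlson and Eppstein [2] compute it in $O(n\log n)$ time. For some other problems every efficient point is known to be supported; see Gorski et al. [8]. To our knowledge, SubtreeE has not been studied with either $k$ or $|\mathcal E|$ as a parameter. Our results, for positive costs and profits, are:

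- an $n^{O(k^2+1)}$ algorithm for SubtreeE, which is the main result;
- an $n^{O(|\mathcal E|)}$ algorithm, whose exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH);
- an $O(n^2)$ test for $\mathcal E=\mathcal{SE}$, and a $4^kn^{O(1)}$ algorithm for stars;
- algorithms with running times $n^{O(k^3+1)}$ and $n^{O(|\mathcal E|)}$ for Kalmanson metrics.

Section 2 introduces notation, and Section 3 treats instances with few efficient points in total. Section 4 contains the lower bound, the main algorithm, and the special cases. Kalmanson metrics are the subject of Section 5, and Section 6 states what remains open.

## 2. PROBLEM DEFINITION

Let $T$ be a tree with root $0$ and non-root vertices $V=\{1,\dots,n\}$, where $n\ge2$. Vertex $v\in V$ has profit $p_v$, and the edge to its parent has cost $c_v$. All these numbers are positive integers. Running times count arithmetic operations and comparisons on numbers of polynomial length. We write $T_v$ for the set consisting of $v$ and its descendants.

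A *solution* is a set $X\subseteq V$ such that $X\cup\{0\}$ induces a subtree. Its cost $c(X)$ and profit $p(X)$ are the sums over its vertices. A *leaf of $X$* is a vertex of $X$ with no child in $X$. Unions and intersections of solutions are solutions.

A solution $Y$ *weakly dominates* $X$ if $c(Y)\le c(X)$ and $p(Y)\ge p(X)$. It *dominates* $X$ if one of the inequalities is strict. An undominated solution is *Pareto optimal*, and its point $(c(X),p(X))$ is efficient. An efficient point is extreme supported if it is the only point maximizing $p-\lambda c$ for some $\lambda>0$.

**SubtreeE.** List $\mathcal E$, together with one solution for each point.

Let $(C_0,\Pi_0),\dots,(C_m,\Pi_m)$ be the extreme supported points in increasing order. Let $P_0=\emptyset,P_1,\dots,P_m=V$ be solutions attaining them. For $1\le t\le m$, put
$$\lambda_t=\frac{\Pi_t-\Pi_{t-1}}{C_t-C_{t-1}},\qquad w_t(X)=p(X)-\lambda_tc(X).$$
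Then $\lambda_1>\dots>\lambda_m>0$. The maximizers of $w_t$ are the solutions on the segment from $(C_{t-1},\Pi_{t-1})$ to $(C_t,\Pi_t)$, and they are Pareto optimal. We have
$$w_t(X\cap Y)+w_t(X\cup Y)\ \ge\ w_t(X)+w_t(Y). \tag{1}$$
On a tree this is an equality; we state the inequality for use in Section 5. By (1), $P_{t-1}\cup P_t$ maximizes $w_t$. Its profit is therefore at most $\Pi_t$, so $P_{t-1}\subset P_t$.

We call $B_t=P_t\setminus P_{t-1}$ the $t$th *block*, and the interval $(\Pi_{t-1},\Pi_t]$ of the profit axis the $t$th *pocket*. Let $k_t$ be the number of extra points with profit in pocket $t$, so that $\sum_tk_t=k$. The index $t$, its pocket, its block, and the vertices of that block are *clean* if $k_t=0$, and *dirty* otherwise.

The profits of the efficient points divide $(0,\Pi_m]$ into intervals $(\pi',\pi]$, which we call *gaps*. For a Pareto optimal $Y\ne\emptyset$, let $g(Y)$ be the length of the gap ending at $p(Y)$. A clean pocket is a single gap. The gaps in dirty pockets are called dirty, and their number is
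$$N=\sum_{t\text{ dirty}}(k_t+1)\le2k.$$

**Lemma 1.**

(a) *If $Y$ is Pareto optimal and $Z$ is a solution with $c(Z)<c(Y)$, then $g(Y)\le p(Y)-p(Z)$. In particular, $g(Y)\le p_\ell$ for every leaf $\ell$ of $Y$.*

(b) *Pocket $t$ is clean if and only if every solution of profit greater than $\Pi_{t-1}$ costs at least $C_t$. A clean block is a single vertex.*

**Proof.** An efficient point weakly dominating $Z$ is cheaper than $Y$, so its profit lies in $[p(Z),p(Y))$. This gives (a).

An extra point in pocket $t$ costs less than $C_t$. Conversely, a solution of profit greater than $\Pi_{t-1}$ and cost less than $C_t$ is weakly dominated by an extra point in that pocket. If $|B_t|\ge2$, adding a topmost vertex of $B_t$ to $P_{t-1}$ gives such a solution. ∎

## 3. FEW EFFICIENT POINTS

A large tree can have a small efficient set, but only if it has few leaves.

**Theorem 1.** *A tree with $L$ leaves has at least $L+1$ efficient points. SubtreeE is solvable in $n^{O(|\mathcal E|)}$ time.*

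**Proof.** Number the leaves so that their profits are $a_1\le\dots\le a_L$. We construct Pareto optimal solutions $Y_0=V,Y_1,\dots,Y_L$ with strictly decreasing costs and
$$p(Y_i)\ge p(V)-(a_1+\dots+a_i).$$
For $i<L$, this inequality forces $Y_i$ to contain one of the first $i+1$ leaves. Delete that leaf, and let $Y_{i+1}$ be a Pareto optimal solution weakly dominating the result.

Every solution is a union of at most $L$ paths from the root. So there are at most $(n+1)^L\le(n+1)^{|\mathcal E|-1}$ solutions, and we can list and filter them. ∎

This argument gives no bound in terms of $k$. A star with increasing costs and decreasing profits has $n$ leaves and no extra point.

## 4. FEW EXTRA POINTS

Subsection 4.1 gives a lower bound. Subsection 4.2 describes the algorithm, Subsection 4.3 bounds its running time, and Subsection 4.4 treats two special cases.

### 4.1. Complexity

ETH implies that, for some $\epsilon>0$, Subset Sum on $M$ numbers of $O(M)$ bits cannot be solved in $O(2^{\epsilon M})$ time. This follows from the sparsification lemma [9] and the textbook reduction from 3-SAT.

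Our reduction splits the numbers into groups, as is usual in such lower bounds (compare [14]). It also uses two solutions that dominate everything on either side of a target, a device taken from [1]. On a tree these two solutions can be combined with the hard part of the instance, so a further path is needed to dominate the combinations.

**Theorem 2.** *Assume ETH. There is $\alpha>0$ such that, for every sufficiently large constant $K$, SubtreeE on trees with $|\mathcal E|\le K$ cannot be solved in $O(\langle T\rangle^{\alpha K})$ time, where $\langle T\rangle$ is the input length.*

**Proof.** Take $M$ positive integers with sum $A$, and a target $b$ with $1\le b\le A$. Split them into $h$ groups of at most $\lceil M/h\rceil$ numbers, and put
$$\rho=A+2,\qquad\theta=(h+1)(A+1),\qquad G=h\theta.$$
We describe each vertex by its pair (cost, profit).

The root has a child $z=(G,1)$, from which one path hangs for each group. If the distinct subset sums of a group are $0=s_0<s_1<\cdots$, then the $i$th vertex of its path is $(s_i-s_{i-1},s_i-s_{i-1})$. Each path ends in one additional leaf $(A+1,\rho)$. The set $H=T_z$ satisfies
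$$c(H)=G+\theta-1,\qquad p(H)=(h+1)\rho-1.$$
The only other branch at the root is a path $x_1,x_2,y_1,\dots,y_h$, where
$$x_1=(G,b),\qquad x_2=(b+1,p(H)),\qquad y_i=(\theta,\rho).$$

Consider a solution containing $x_2$ and a nonempty proper part of $H$. That part costs at least $G$. It misses a leaf, so its profit is at most $p(H)-\rho<h\rho$. If the solution contains some $y_i$, then dropping the last such vertex and completing $H$ lowers the cost without lowering the profit. If it contains none, then replacing its part of $H$ by $y_1,\dots,y_h$ raises the profit without raising the cost. Hence a Pareto optimal solution containing $x_2$ contains all of $H$ or none of it. There are at most $2(h+1)$ such solutions.

Now consider a solution without $x_2$. If it costs more than $G+b$, it is weakly dominated by $\{x_1,x_2\}$. Otherwise it contains no leaf of $H$, and at most one of $x_1$ and $z$. Its point is then $(0,0)$, $(G,b)$, or $(G+s,s+1)$ for a subset sum $s\le b$. For $s<b$, the last point is weakly dominated by $(G,b)$.

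Thus $|\mathcal E|\le2h+5$, and $(G+b,b+1)\in\mathcal E$ exactly when $b$ is a subset sum. Take $h=\lfloor(K-5)/2\rfloor$, which is at least $K/4$ for $K\ge12$. The input length and the construction time are at most $2^{4M/K}M^{O(1)}$. With $\alpha=\epsilon/5$ and $K$ large, an $O(\langle T\rangle^{\alpha K})$ algorithm would therefore solve Subset Sum in $O(2^{\epsilon M})$ time. ∎

Since $k\le|\mathcal E|$, ETH excludes running times $f(k)\langle T\rangle^{o(k)}$ as well as $f(|\mathcal E|)\langle T\rangle^{o(|\mathcal E|)}$, for every function $f$.

### 4.2. A Pruning Algorithm for SubtreeE

Let $\mathcal F_r$ be the family of solutions
$$P_t\setminus(T_{v_1}\cup\dots\cup T_{v_i}),\qquad0\le t\le m,\quad0\le i\le r.$$
These arise from an extreme supported subtree by cutting at most $r$ edges, and there are at most $(n+1)^{r+1}$ of them.

We need a value of $r$ that suffices and that the algorithm can compute. Let $D\subseteq\{1,\dots,m\}$. A *$D$-packing* is a set of vertices $\ell$, each assigned to an index in $D$, such that:

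- the sets $T_\ell$ are pairwise disjoint;
- the vertices assigned to $t$ are leaves of $P_t$, with total profit less than $p(B_t)$.

Let $\beta(D)$ be the largest size of a $D$-packing. Subsets of packings are packings, so trying sizes $1,2,\dots$ finds $\beta(D)$ in $n^{O(\beta(D)+1)}$ time.

**Lemma 2.** *Let $X$ be Pareto optimal with profit in pocket $j$. Let $D$ consist of $j$ and the dirty indices greater than $j$. Then the point of $X$ is attained in $\mathcal F_r$ for $r=\beta(D)+|D|$.*

**Proof.** We build a set $R$, initially empty. It is always a disjoint union of sets $T_v$, where $v\notin X$ and the parent of $v$ is in $X\cup\{0\}$. In particular, $R\cap X=\emptyset$.

In each step, let $t$ be the index with
$$p(P_{t-1}\setminus R)<p(X)\le p(P_t\setminus R). \tag{2}$$
It exists because $X\subseteq V\setminus R$. It starts at $j$ and never decreases. There are three cases.

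CASE $t\notin D$. Then $B_t$ is a single clean vertex, which lies outside $R$ by (2). So $P_{t-1}\cap R=P_t\cap R$. The set $X'=X\cup(P_{t-1}\cap R)$ is a solution, and (2) gives $p(X')>\Pi_{t-1}$. By Lemma 1(b), $c(X')\ge C_t$. Subtracting $c(P_t\cap R)$ gives $c(X)\ge c(P_t\setminus R)$. Thus $P_t\setminus R$ weakly dominates $X$, so it has the same point, and we stop.

CASE $t\in D$ and $P_t\setminus R\subseteq X$. Then (2) gives $X=P_t\setminus R$, and we stop.

CASE $t\in D$ and $P_t\setminus R\not\subseteq X$. Choose a topmost vertex $v$ of $P_t\setminus(R\cup X)$. Its parent is in $X\cup\{0\}$, and $T_v$ is disjoint from $R$. Add $T_v$ to $R$, and assign to $t$ a leaf of $P_t$ lying in $T_v$.

To count the steps, fix $t\in D$ and consider the slack $p(P_t\setminus R)-p(X)$. By (2), it lies in $[0,p(B_t))$ whenever $t$ is the current index. Each assignment of a leaf $\ell$ to $t$ lowers it by at least $p_\ell$. So if we discard the last leaf assigned to each index, the remaining leaves form a $D$-packing. Hence at most $\beta(D)+|D|$ sets are added to $R$. ∎

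Lemma 2 needs to know only which pockets *after* $j$ are dirty. We therefore process the pockets from the last to the first.

**Algorithm Prune**

1. (Initialization) Compute $P_0,\dots,P_m$ as in [5]. Report $(0,0)$ and set $D=\emptyset$.
2. (Iteration) For $j=m,m-1,\dots,1$:
   - (a) compute $r=\beta(D\cup\{j\})+|D|+1$;
   - (b) list $\mathcal F_r$ and remove the members dominated by other members;
   - (c) report the remaining points with profit in pocket $j$, with one solution each;
   - (d) if more than one point was reported in (c), add $j$ to $D$.

Suppose that iteration $j$ starts with $D$ equal to the set of dirty indices greater than $j$. By Lemma 2, $\mathcal F_r$ attains every efficient point in pocket $j$. Any other point with profit in that pocket is dominated by one of these: if a point of a later pocket dominates it, so does $(C_j,\Pi_j)$. Thus step (c) reports exactly the efficient points of pocket $j$, and step (d) updates $D$ correctly. By induction, the algorithm solves SubtreeE.

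### 4.3. Bounding the Number of Cuts

One might expect a pocket that is longer than many leaves to contain many efficient points, as in Theorem 1. The difficulty is that a Pareto optimal solution may drop all these leaves at once, together with a common ancestor, and take vertices of later blocks instead. We show that in this event the extra points appear in the same pocket or in later ones.

**Lemma 3.** *Suppose that $P_j$ has two leaves of profit at most $q$ whose proper descendants are all clean. Then every clean block $B_s$ with $s>j$ has profit at most $q$.*

**Proof.** Use induction on $s$, and let $B_s=\{u\}$. One of the two leaves, say $\ell$, satisfies $u\notin T_\ell$. The set $T_\ell$ contains a leaf of $P_s$. That leaf is either $\ell$ or a clean vertex from a block strictly between $j$ and $s$, so its profit is at most $q$. Lemma 1(a) gives $p_u=g(P_s)\le q$. ∎

The next lemma is the central step. Let $\sigma(q)$ be the total length of those dirty gaps that have length at most $q$.

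**Lemma 4.** *Let $j$ be dirty, let $q>0$, and suppose that every clean block after $B_j$ has profit at most $q$. Among the Pareto optimal solutions with $p(Y)>\Pi_{j-1}$ and $g(Y)>q$, let $Y$ have the largest profit. If there is none, let $Y=\emptyset$. Then*
$$\min\{p(B_j),\,p(P_j\setminus Y)\}+\sum_{s>j\text{ dirty}}p(B_s\setminus Y)\ \le\ N\,(q+\sigma(q)). \tag{3}$$

**Proof.** Let $U$ be the union of the dirty pockets with index at least $j$. If $Y=\emptyset$, the left side of (3) is the length of $U$, which is at most $Nq$. So assume $Y\neq\emptyset$, and put $y_s=p(Y\cap P_s)$.

**Claim 1.** *For every $s\ge j$, some efficient point has its profit in $[y_s,y_s+\sigma(q)]$.*

Write $\Delta_t(Z)=w_t(P_t)-w_t(Z)$. Let $h$ be the pocket containing $p(Y)$. It is dirty, and all its gaps above $p(Y)$ have length at most $q$. Since $c(Y)\le C_h$,
$$\Delta_h(Y)\le\Pi_h-p(Y)\le\sigma(q).$$

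Put $Z=Y\cap P_s$. Suppose first that $s\ge h$. By (1) and the optimality of $P_s$, we have $w_s(Z)\ge w_s(Y)$. Since $\lambda_h\ge\lambda_s$ and $c(Z)\le c(Y)$, also $w_h(Z)\ge w_h(Y)$. Hence $\Delta_h(Z)\le\Delta_h(Y)$.

Suppose next that $s<h$. Using in turn $\lambda_h<\lambda_s$, inequality (1), and the optimality of $P_h$, we get
$$\Delta_s(Z)\le w_h(P_s)-w_h(Z)\le w_h(Y\cup P_s)-w_h(Y)\le\Delta_h(Y).$$

In both cases $\Delta_t(Z)\le\sigma(q)$ for some $t$. An efficient point $(\gamma,\pi)$ weakly dominating $Z$ then satisfies
$$y_s\le\pi\le w_t(P_t)+\lambda_t\gamma\le w_t(P_t)+\lambda_tc(Z)=y_s+\Delta_t(Z).$$
This proves the claim.

Call $x\in U$ *near* if some efficient point has its profit in $[x,x+q+\sigma(q)]$. Each gap contains near points of total length at most $q+\sigma(q)$. So all near points together have length at most $N(q+\sigma(q))$.

Let $x\in U$ be not near. The choice of $Y$ gives $x\le p(Y)=y_m$. Thus either $x\le y_j$, or $x\in(y_{s-1},y_s]$ for some $s>j$. In the second case $s$ is dirty, since otherwise $y_s-x<q$ and Claim 1 would make $x$ near. The points that are not near therefore have total length at most
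$$\max\{0,\,y_j-\Pi_{j-1}\}+\sum_{s>j\text{ dirty}}p(B_s\cap Y).$$
Subtracting this from the length of $U$ gives exactly the left side of (3). ∎

Call a dirty vertex *terminal* if none of its proper descendants is dirty. A terminal vertex of $B_j$ is a leaf of $P_j$.

**Lemma 5.** *There are at most $29k^2$ terminal vertices.*

**Proof.** In each block containing terminal vertices, set aside one of least profit. This removes at most $k$ vertices. If $B_j$ has at least two terminal vertices, let $a_j$ be the second smallest of their profits.

Write $\hat x$ for the least power of two that is at least $x$. Let $Q$ be the set of all $\hat x$, where $x$ is some $a_j$ or the length of a dirty gap. Then $|Q|\le k+N\le3k$.

Put each remaining terminal vertex $\ell$ into the class $W_q$, where $q$ is the largest element of $Q$ with $q\le\hat p_\ell$. Such a $q$ exists. If $\ell\in B_j\cap W_q$, then
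$$q\ge a_j,\qquad p_\ell>q/2,\qquad\text{no dirty gap has its length in }(q,p_\ell]. \tag{4}$$

Fix a nonempty class $W_q$, and let $B_j$ be the first block meeting it. By Lemma 3, all clean blocks after $B_j$ have profit at most $q$. Let $Y$ be given by Lemma 4.

We show that $Y\cap W_q=\emptyset$. Suppose that $\ell$ belongs to both sets. The gap of $Y$ is dirty and longer than $q$, so (4) gives $g(Y)>\max\{q,p_\ell\}$. But $Y$ has a leaf in $T_\ell$, which is either $\ell$ or a clean vertex from a block after $B_j$. This contradicts Lemma 1(a).

Since $p(B_j\setminus Y)$ is at most the minimum in (3), we obtain $p(W_q)\le N(q+\sigma(q))$. By (4),
$$|W_q|\le2N\bigl(1+\sigma(q)/q\bigr). \tag{5}$$
A dirty gap of length $g$ contributes $g/q$ to $\sigma(q)/q$ for each $q\ge g$. The elements of $Q$ are distinct powers of two, so these contributions sum to at most $2$. Hence
$$\sum_{q\in Q}|W_q|\le2N|Q|+4N^2. \tag{6}$$
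The number of terminal vertices is thus at most $k+12k^2+16k^2\le29k^2$. ∎

It remains to count the vertices of a packing that have no dirty vertex at or below them.

**Lemma 6.** *Let $t$ be dirty. Let $\ell_1,\dots,\ell_b$ be leaves of $P_t$ with total profit less than $p(B_t)$, and suppose that every $T_{\ell_i}$ consists of clean vertices. Then $b\le k_t$.*

**Proof.** We may assume $b\ge2$. Let the profits of these leaves be $a_1\le\dots\le a_b$. Let $Y_0=P_t,Y_1,Y_2,\dots$ attain consecutive efficient points in decreasing order. It suffices to show that
$$p(Y_i)\ge\Pi_t-(a_1+\dots+a_i)\qquad(1\le i\le b), \tag{7}$$
because the right side exceeds $\Pi_{t-1}$. For $i=1$ this is Lemma 1(a). Assume (7) for some $i<b$, and put $\Lambda=\{\ell_1,\dots,\ell_{i+1}\}$.

If $Y_i$ contains some $\ell\in\Lambda$, it has a leaf in $T_\ell$. By Lemma 3 with $q=a_2$, that leaf has profit at most $a_{i+1}$. Lemma 1(a) then gives (7) for $i+1$.

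Suppose that $Y_i\cap\Lambda=\emptyset$. For every $s$, the set $P_{s-1}\cup(B_s\cap Y_i)$ is a solution and $w_s(B_s)=0$. Therefore $w_s(B_s\cap Y_i)\le0\le w_s(B_s\setminus Y_i)$. Since the $\lambda_s$ decrease, every term on the right of
$$w_t(P_t)-w_t(Y_i)=\sum_{s\le t}w_t(B_s\setminus Y_i)+\sum_{s>t}\bigl(-w_t(B_s\cap Y_i)\bigr)$$
is nonnegative. Each vertex of $\Lambda$ is a whole block, so the right side is at least $w_t(\Lambda)$.

Thus $Z=P_t\setminus\Lambda$ satisfies $w_t(Z)\ge w_t(Y_i)$, while $p(Z)<p(Y_i)$ by (7). It follows that $c(Z)<c(Y_i)$. Lemma 1(a) gives $p(Y_{i+1})\ge p(Z)$, which is (7) for $i+1$. ∎

**Theorem 3.** *Every efficient point is attained in $\mathcal F_{31k^2+1}$. Algorithm Prune solves SubtreeE in $n^{O(k^2+1)}$ time without being given $k$.*

**Proof.** Consider any packing. No vertex is assigned to a clean index $t$, because every leaf of $P_t$ has profit at least $g(P_t)=p(B_t)$.

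The sets $T_\ell$ of the packing are disjoint, and each one containing a dirty vertex contains a terminal vertex. By Lemma 5, there are at most $29k^2$ such sets. By Lemma 6, there are at most $\sum_tk_t=k$ others.

The algorithm always has $|D|\le k$, so $r\le29k^2+2k+1\le31k^2+1$ in every iteration. Both statements now follow from Subsection 4.2. ∎

### 4.4. Some Special Cases

**4.4.1. No Extra Points.** Call a solution a *witness* if its profit lies in some pocket $t$ and its cost is less than $C_t$. By Lemma 1(b), a witness exists exactly when $\mathcal E\ne\mathcal{SE}$.

**Theorem 4.** *If $\mathcal E\ne\mathcal{SE}$, then $\mathcal F_1$ contains a witness. Whether $\mathcal E=\mathcal{SE}$ can be decided in $O(n^2)$ time.*

**Proof.** Let $j$ be the last dirty index. If $P_j$ has a leaf of profit less than $p(B_j)$, deleting it gives a witness. Otherwise $\beta(\{j\})=0$, and Lemma 2 places the extra points of pocket $j$ in $\mathcal F_1$.

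For a fixed $v$, the points of the solutions $P_t\setminus T_v$ can be computed in $O(n)$ total time, already sorted by profit. One merge with $\Pi_0,\dots,\Pi_m$ tests them all. ∎

**4.4.2. Stars.** On stars, the exponent need not depend on $k$.

**Theorem 5.** *On a star rooted at its center, SubtreeE is solvable in $4^kn^{O(1)}$ time.*

**Proof.** Every vertex $v\in B_t$ has $w_t(\{v\})\le0$, and these values sum to zero. Adding the vertices of $B_t$ to $P_{t-1}$ one at a time therefore produces $|B_t|-1$ extra points. So there are at most $2k$ dirty vertices.

Let $u$ and $v$ be clean, with $u$ in the earlier block. Lemma 1(b) at the block of $u$ gives $c_u\le c_v$. Lemma 1(a) at the block of $v$ gives $p_u\ge p_v$. Hence a longest sequence of vertices with nondecreasing costs and nonincreasing profits omits at most $2k$ vertices. Such a sequence can be found in polynomial time.

Any subset of the sequence is weakly dominated by the prefix of the same size. It therefore suffices to combine each prefix with each subset of the omitted vertices, and to filter the results. ∎

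## 5. AN EXTENSION TO KALMANSON MATRICES

Let $d$ be a metric on $\{0,1,\dots,n\}$ satisfying the Kalmanson conditions
$$\max\{d_{ab}+d_{ef},\ d_{af}+d_{be}\}\le d_{ae}+d_{bf}\qquad(a<b<e<f).$$
Vertex $0$ is the depot, and all other vertices have positive profits. A solution is now any set $X\subseteq V$, and $c(X)$ is the length of a shortest tour through $X\cup\{0\}$. As in [5], KE denotes the problem of finding all efficient points.

We use two known facts. First, visiting the vertices in increasing order gives a shortest tour [6]. Second, $d$ is a nonnegative combination of the cut metrics defined by the intervals of $\{1,\dots,n\}$, with coefficients computable in polynomial time [3, 4]. The ordered tour crosses the cut of an interval twice if it visits the interval, and otherwise not at all. Thus there is a family $\mathcal I$ of intervals, with weights $u_I>0$, such that
$$c(X)=\sum_{I\in\mathcal I:\ I\cap X\ne\emptyset}u_I. \tag{8}$$

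This function is monotone and submodular; submodularity is due to Okamoto [13]. So (1) holds, and blocks, pockets, and gaps are defined as before. The solutions $P_t$ can be found in polynomial time [5]. The first assertions of Lemma 1(a) and 1(b) remain valid. So does Lemma 4, whose proof used only (1) and the monotonicity of $c$.

Two consequences of (8) replace the arguments about leaves. Let $Y$ be Pareto optimal.

- **(K1)** If $I\in\mathcal I$ meets $Y$, then $Y\setminus I$ is cheaper than $Y$, so $g(Y)\le p(I\cap Y)$.
- **(K2)** Every $v\notin Y$ lies in some $I\in\mathcal I$ disjoint from $Y$, since otherwise $v$ could be added for free.

A *run* of $X$ is a maximal interval of $V\setminus X$. Let $b_t$ be the largest number of disjoint intervals $I\in\mathcal I$ that meet $P_t$ and satisfy $\sum p(I\cap P_t)<p(B_t)$. By (K1), $b_t=0$ when $t$ is clean.

**Lemma 7.** *Let $X$ and $D$ be as in Lemma 2. The point of $X$ is attained by deleting at most $\sum_{t\in D}(b_t+1)$ intervals from one of $P_0,\dots,P_m$.*

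**Proof.** Follow the procedure of Lemma 2, with $R$ a union of runs of $X$ and with $t$ defined by (2).

If $t\notin D$, then $X'=X\cup(P_{t-1}\cap R)$ again satisfies $c(X')\ge C_t$. An interval that meets $X'$ but not $X$ lies inside $R$, so it meets $P_t$ but not $P_t\setminus R$. By (8),
$$c(X')-c(X)\le C_t-c(P_t\setminus R).$$
Hence $P_t\setminus R$ weakly dominates $X$, and we stop. We also stop if $P_t\setminus R\subseteq X$.

Otherwise, choose $v\in P_t\setminus(R\cup X)$ and add its run to $R$. By (K2), this run contains an interval $I\in\mathcal I$ with $v\in I$. The slack $p(P_t\setminus R)-p(X)$ falls by at least $p(I\cap P_t)$. It lies in $[0,p(B_t))$ while $t$ is the current index, so at most $b_t+1$ runs are added at this index. ∎

**Lemma 8.** *For every dirty $j$, we have $b_j=O(k^2)$.*

**Proof.** Call the runs of $P_j$ *cells*. We first show that a block $B_s$ with $s>j$ meets at most $k_s+1$ cells. Every interval disjoint from $P_{s-1}$ lies within one cell. So the parts of $B_s$ in different cells, when added to $P_{s-1}$, change $w_s$ additively. Each change is nonpositive and their sum is zero, so all of them are zero. Adding the parts one at a time thus produces an extra point at every step but the last.

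Call a cell *good* if it contains no dirty vertex. At most $2k$ cells are not good.

Take $b_j$ intervals as in the definition of $b_j$. Each contains a vertex of $P_j$, so a cell meets at most two of them. Discard the at most $4k$ intervals that meet a cell which is not good. Number the others $I_1,I_2,\dots$ so that the values $a_i=p(I_i\cap P_j)$ are nondecreasing. We may assume that at least three remain.

**Claim 2.** *Let a Pareto optimal $Y$ meet a cell $J$, and let $B_s$ be the last block meeting $Y\cap J$. Then $g(Y)\le p(B_s)$.*

Indeed, take $v\in Y\cap J\cap B_s$. By (K2), some $I\in\mathcal I$ contains $v$ and avoids $P_{s-1}$. Then $I\subseteq J$ and $I\cap Y\subseteq B_s$, so (K1) proves the claim.

Next we show, by induction on $s$, that every clean block $B_s$ with $s>j$ has profit at most $a_3$. This block lies in a single cell, which misses $I_i$ for some $i\le3$. If $I_i\cap P_s=I_i\cap P_j$, then (K1) gives $p(B_s)=g(P_s)\le a_3$. Otherwise $P_s$ meets a good cell disjoint from $B_s$. Claim 2 then bounds $g(P_s)$ by the profit of a clean block strictly between $j$ and $s$, and the induction hypothesis applies.

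Consequently, a Pareto optimal $Y$ with $g(Y)>\max\{a_3,a_i\}$ is disjoint from $I_i$. It meets no good cell, by Claim 2. So $I_i\cap Y\subseteq I_i\cap P_j$, and (K1) forces this intersection to be empty.

Finally, we count as in Lemma 5. Let $Q$ consist of $\hat a_3$ and the rounded lengths of the dirty gaps. Put each $i\ge3$ into $W_q$, where $q$ is the largest element of $Q$ with $q\le\hat a_i$. Then $q\ge a_3$, $a_i>q/2$, and no dirty gap has its length in $(q,a_i]$.

For a nonempty class $W_q$, the solution $Y$ of Lemma 4 therefore avoids every $I_i$ with $i\in W_q$. Hence
$$\sum_{i\in W_q}a_i\le\min\{p(B_j),p(P_j\setminus Y)\}\le N(q+\sigma(q)).$$
Inequalities (5) and (6) follow as before, now with $|Q|\le N+1$. Thus $b_j\le4k+2+2N(N+1)+4N^2$. ∎

**Theorem 6.** *For a Kalmanson metric and positive profits, KE is solvable in $n^{O(k^3+1)}$ time, and also in $n^{O(|\mathcal E|)}$ time. Neither parameter needs to be known in advance.*

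**Proof.** Run Algorithm Prune with $r=\sum_{t\in D\cup\{j\}}(b_t+1)$, deleting intervals in place of the sets $T_v$. Compute each $b_t$ by exhaustive search. Lemma 7 gives correctness, and Lemma 8 gives $r=O(k^3+1)$.

For the second bound, let $\nu$ be the largest number of disjoint intervals in $\mathcal I$, which can be found greedily. Apply the construction of Theorem 1 to $\nu$ such intervals, ordered by profit. The solution $Y_i$ meets one of the first $i+1$ intervals, and deleting that interval lowers its cost. This gives $|\mathcal E|\ge\nu+1$. By (K2), a Pareto optimal solution has at most $\nu$ runs, so it suffices to list and filter all sets with at most $\nu$ runs. ∎

A tree metric satisfies the Kalmanson conditions when its vertices are numbered in depth-first order, and its tours cost twice the corresponding subtrees. The lower bound of Theorem 2 therefore holds for KE as well.

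## 6. CONCLUSIONS

On trees and Kalmanson metrics, the efficient set can be computed in polynomial time whenever it exceeds the extreme supported set by a bounded number of points. Table 1 collects the bounds.

TABLE 1. Time to find all efficient points. The lower bounds assume ETH.

| Parameter | Tree | Kalmanson | Lower bound on the exponent |
|---|---|---|---|
| $K$ efficient points | $n^{O(K)}$ | $n^{O(K)}$ | $\Omega(K)$ |
| $k$ extra points | $n^{O(k^2+1)}$ | $n^{O(k^3+1)}$ | $\Omega(k)$ |

The first row is tight. We have not determined the correct exponent in the second. For trees, the only superlinear loss is in Lemma 5. If the number of terminal vertices is always $O(k)$, then Algorithm Prune already runs in $n^{O(k+1)}$ time.
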